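# The Optimal Regret of Every Unit-Vector Action Set, up to Logarithms, in a Linear Bandit driven by a Slow Linear Gaussian Dynamical System

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study a linear bandit whose parameter is the hidden state of a known, stationary Linear Gaussian Dynamical System (LGDS) of fixed dimension. The system is slow: its state matrix is within $O(\varepsilon)$ of the identity, its process noise has nondegenerate covariance of order $\varepsilon$, and its measurement noise is of order one. For every closed set of unit actions and every horizon of at least $1/\varepsilon$ rounds, we determine the optimal regret up to powers of $\log(1/\varepsilon)$. The answer is an explicit Gaussian average of the modulus of smoothness of the set's support function. The constants depend on the set only through its conditioning on its span, and not on the number of actions. A single Kalman filter method attains the bound. Every exponent between $\varepsilon^{1/2}$ and $\varepsilon^{1/3}$ per round occurs for some action set. We also show that, in dimension at least three, the worst-case cost of restricting to optimistic policies is a factor $\varepsilon^{-1/11}$, up to logarithms.

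**Index Terms**—Restless bandits, linear bandits, Kalman filters, convex geometry

## I. Introduction

A learner in a stochastic bandit must earn reward while finding out which action is best. In a linear bandit, each action also carries information about the others. Gornet, Mo, and Sinopoli [1] let the unknown parameter be the state of a known LGDS and take unit vectors as actions. They are motivated by hyperparameter optimization, where the action set is very large. They propose an optimistic method, Kalman-UCB, and a method called IDEA, which favors actions that improve the state prediction.

The regret bounds in [1] are linear in the horizon, but they do not identify the slope. This leaves two questions. What is the smallest regret per round for a given action set? How much can be gained by playing actions only for their information?

We answer both questions for slow systems of fixed dimension with nondegenerate noise. Let $\varepsilon$ be the scale of the process noise covariance, and let $h(z)=\max_{a\in\mathcal A}\langle a,z\rangle$. Up to logarithms, the optimal regret per round is

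$$
\mathbb E\,\inf_{s>0}\left[\max_{\|v\|\le s}\big(h(z+v)+h(z-v)-2h(z)\big)+\min\Big\{\frac{\sqrt\varepsilon}{s},\frac{\varepsilon}{s^4}\Big\}\right],\tag{1}
$$

where $z$ has the stationary law. The first term is the loss from knowing the state only to precision $s$. The second is the price of that precision. Comparing nearly optimal actions costs $\sqrt\varepsilon/s$, and probing with a fixed basis of possibly poor actions costs $\varepsilon/s^4$.

Under Assumptions 1 and 2 below, this paper makes the following contributions.

- We prove that no policy improves on (1) by more than logarithmic factors, on any action set.
- We give a method, Compare-and-Probe, that attains (1) up to logarithms without computing it.
- We prove that the best optimistic policy loses at most a factor $\varepsilon^{-1/11}$, up to logarithms. This exponent is attained in every dimension $d\ge3$. The optimistic class contains Kalman-UCB, and it also contains IDEA.
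- We evaluate the optimal regret for finite sets, grids on the sphere, and all closed subsets of the circle.

Section II states the model and the main theorem. Section III proves the lower bound, and Section IV proves the upper bound. Section V determines the cost of optimism. Section VI gives examples, and Section VII concludes.

### A. Works Related to the Problem

The environment comes from [1] and from [2], which studies the greedy method KODE. Its isotropic case is the linear-kernel version of the model of Bogunovic, Scarlett, and Cevher [3]. For the squared exponential kernel, they bound the regret per round between $\Omega(\varepsilon)$ and $\tilde O(\varepsilon^{1/6})$. Mandl and Kekkonen [4] improve the upper bound to $\tilde O(\varepsilon^{1/4})$.

Independent Brownian and autoregressive arms are treated in [5], [6]. Krishnamurthy and Gopalan [7] give an instance-dependent upper bound for two slowly varying arms. Min and Russo [8] give general upper bounds through entropy rates and rate-distortion functions, with lower bounds on a family of examples. None of these works gives matching bounds for each action set.

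Lattimore and Szepesvári [9] showed that optimism can miss the optimal asymptotic constant in a static linear bandit by an arbitrary factor. Our example in Section V builds on their mechanism, in which a poor action separates two nearly parallel good ones. Balancing regret against information is the principle of information-directed sampling [10], [11].

Several tools are borrowed. Measuring the most uncertain difference between plausible actions appears in [11], [12], and we use the determinant argument of [13]. The link between regret and information on the full sphere is from [14]. Shifting the state path is in the spirit of [15], and the map in Lemma 5 is Minty's [16].

**Notation:** $B(x,r)$ is a closed Euclidean ball, $\|v\|_P=\sqrt{v^\top Pv}$, and $\mathbf e_i$ is a coordinate vector. Throughout,
$$\lambda=\sqrt\varepsilon,\qquad \ell=\log(1/\varepsilon).$$
The constants $c,C$, and those hidden in $\lesssim,\gtrsim,\asymp$, depend only on $d$ and the number $L$ below. The symbol $\approx$ also hides powers of $\ell$.

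## II. Problem Formulation

Let $d\ge2$. The state $z_t\in\mathbb R^d$ and the reward $X_t$ satisfy
$$
z_{t+1}=\Gamma z_t+\xi_t,\qquad X_t=\langle a_t,z_t\rangle+\eta_t .
$$
The variables $\xi_t\sim\mathcal N(0,Q)$, $\eta_t\sim\mathcal N(0,\sigma^2)$, and $z_1\sim\mathcal N(0,Z)$ are independent, and $Z=\Gamma Z\Gamma^\top+Q$. The learner knows the system. It chooses $a_t\in\mathcal A$ using past rewards and an independent random seed.

**Assumption 1.** The set $\mathcal A\subseteq\mathbb S^{d-1}$ is closed and has at least two elements. It contains $b_1,\dots,b_d$, not necessarily distinct, with $\sum_i b_ib_i^\top\succeq\Pi/L$. Here $\Pi$ is the orthogonal projection onto the span of $\mathcal A$.

Every closed subset of the sphere with at least two points satisfies this for some $L$. The assumption gives $\operatorname{diam}\mathcal A\gtrsim1$. Indeed, either $\mathcal A=\{a,-a\}$, or we can test the matrix inequality on a unit vector of the span that is orthogonal to $b_1$.

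**Assumption 2.** We have $\|\Gamma-I\|\le L\varepsilon$. The number $\sigma$ and all eigenvalues of $Q/\varepsilon$ and $Z$ lie in $[1/L,L]$. The parameter $\varepsilon$ is at most a small constant $\varepsilon_0(d,L)$, and the horizon satisfies $n\ge1/\varepsilon$.

**Remark 1.** Assumption 2 covers any stable continuous-time LGDS with nondegenerate process noise, sampled with a small period $\varepsilon$ and fixed measurement noise. It also covers $\Gamma=\sqrt{1-\varepsilon}\,I$, $Q=\varepsilon I$.

The gap of action $a$ at state $z$ is $g_z(a)=h(z)-\langle a,z\rangle$. Put $r_t=g_{z_t}(a_t)$. The regret is $R_n=\sum_{t=1}^n\mathbb E r_t$, and $R_n^*$ is its infimum over all policies.

### A. Estimation: Kalman Filter

Under any policy, the law of $z_t$ given the past is $\mathcal N(\hat z_t,P_t)$, as computed by the Kalman filter, and $0\prec P_t\preceq Z$. The matrix $P_t$ is a function of $a_1,\dots,a_{t-1}$ alone. This gives a standard fact that we use repeatedly.

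**(F)** The number $\|v\|_{P_t}$ is at most the root-mean-square error of any linear estimate of $\langle v,z_t\rangle$ from $X_1,\dots,X_{t-1}$, computed as if the realized actions had been fixed in advance.

**Lemma 1.** (a) If $1\le m\le1/\varepsilon$ and $t>m$, then
$$\mathbb E\Big[\max_{t-m\le\tau\le t}\|z_\tau-z_t\|^2\,\Big|\,z_t\Big]\lesssim m\varepsilon(1+\|z_t\|^2).$$

(b) Let $\beta=C\sqrt\ell$ with $C$ large. Call round $t$ *good* if $\|z_t-\hat z_t\|_{P_t^{-1}}\le\beta$, $\|z_t\|\le\beta$, and $\|z_\tau-z_t\|\le\beta\sqrt{|\tau-t|\varepsilon}$ whenever $|\tau-t|\le1/\varepsilon$. Under any policy, each round is good with probability at least $1-\varepsilon^4$.

*Proof.* Sum the increments $(\Gamma-I)z_j+\xi_j$ and apply Doob's inequality to the noise. This gives $\mathbb E\max_\tau\|z_\tau-z_t\|^2\lesssim m\varepsilon$.

Next, $\mathbb E[z_\tau\mid z_t]=Z(\Gamma^{t-\tau})^\top Z^{-1}z_t$, and this matrix is within $Cm\varepsilon$ of $I$. The regression residuals are jointly independent of $z_t$, which proves (a). Part (b) follows from Gaussian tails and a union bound. ∎

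### B. Metric of Difficulty

Define $\Delta_v(z)=h(z+v)+h(z-v)-2h(z)$ and
$$
M(z,s)=\max_{\|v\|\le s}\Delta_v(z)=\max_{a,a'\in\mathcal A}\big\{s\|a-a'\|-g_z(a)-g_z(a')\big\}.\tag{2}
$$
Every action satisfies
$$
g_{z+v}(a)+g_{z-v}(a)=\Delta_v(z)+2g_z(a).\tag{3}
$$
Let $\omega(z,s)$ be the diameter of the set of actions that are optimal somewhere in $B(z,s)$. Then $M(z,s)\le s\,\omega(z,s)\le2s$.

Put $\phi(s)=\lambda/s$ and $\psi(s)=\min\{\lambda/s,\lambda^2/s^4\}$. With $z\sim\mathcal N(0,Z)$, define
$$
\Phi=\mathbb E\inf_{s>0}\,[M(z,s)+\phi(s)],\qquad \Psi=\mathbb E\inf_{s>0}\,[M(z,s)+\psi(s)].
$$
Thus $\Psi$ is the quantity (1).

**Theorem 1.** Under Assumptions 1 and 2,
$$
\ell^{-d-4}\,\Psi\ \lesssim\ R_n^*/n\ \lesssim\ \ell^{5}\,\Psi .
$$

The two bounds are proved in Theorems 2 and 3. Both assumptions remain in force from here on. Let $\mathcal S$ be the set of powers of $2$ in $[\sqrt\lambda/3,1]$.

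**Lemma 2.**

(a) $M(x,s)\le M(z,2s+2\|x-z\|)$.

(b) $\mathbb P(M(z,s)\ge\theta)\lesssim\operatorname{vol}\{x\in B(0,1):M(x,s)\ge\theta\}$.

(c) Let $\|a-a'\|\ge w>0$, $u=(a-a')/\|a-a'\|$, and $K\ge1$. Suppose $g_x(a)+g_x(a')\le K\rho w$ on $B(p,\rho)$. Then, for $0<y\le\rho$,
$$\int_{B(p,(2K+2)\rho)}\Delta_{yu}(x)\,dx\gtrsim wy^2\rho^{d-1}.$$

(d) Let $(f,F)$ be $(\phi,\Phi)$ or $(\psi,\Psi)$, and put $p_f(s)=\mathbb P(M(z,s)\ge f(s))$. Then
$$\sup_{s>0}f(s)p_f(s)\le F\lesssim\lambda+\ell\max_{s\in\mathcal S}f(s)p_f(s).$$

(e) $\lambda\lesssim\Psi\le\Phi\lesssim\lambda^{2/3}$.

*Proof.* (a) Let $a$ be optimal at $z$. By (3), $g_{z+v}(a)\le M(z,\|v\|)$. Applying (3) at $x$ gives $M(x,s)\le2M(z,s+\|x-z\|)$. Finally, (2) gives $2M(z,r)\le M(z,2r)$.

(b) Gaps are nonnegative and positively homogeneous. By (2), the set $E=\{M(\cdot,s)\ge\theta\}$ is therefore star-shaped about $0$. Hence $\operatorname{vol}(E\cap B(0,j))\le j^d\operatorname{vol}(E\cap B(0,1))$. Sum the Gaussian density over shells.

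(c) Take $x$ in the disc of radius $\rho$ centered at $p$ and orthogonal to $u$. Put $k(\tau)=h(x+\tau u)$ and $T=2K\rho$. Then
$$k(T)+k(-T)-2k(0)\ge Tw-K\rho w=Tw/2.$$
So the nonnegative measure $k''$ gives mass at least $w/2$ to $[-T,T]$. The second difference of $k$ with step $y$ is the convolution of $k''$ with $(y-|\tau|)_+$. Its integral over $|\tau|\le T+y$ is thus at least $wy^2/2$. Now integrate over the disc.

(d) By monotonicity, the infimum defining $F$ is at least $\min\{M(z,s),f(s)\}$ for every $s$. This proves the first inequality.

For the second, let $s_f(z)$ be the largest $s\in\mathcal S$ with $M(z,s)<f(s)$. It exists because the smallest element of $\mathcal S$ satisfies $2s<\lambda/s=f(s)$. The infimum is at most $2f(s_f(z))$. If $s_f(z)=s<1$, then $M(z,2s)\ge f(2s)\ge f(s)/16$. Sum over the $O(\ell)$ scales and use $f(1)\le\lambda$.

(e) Apply (c) with $p=0$, $\rho=1$, $w=\operatorname{diam}\mathcal A$, and $K=4/w$. It gives $\mathbb EM(z,s)\gtrsim s^2$ for $s\le1$. At $s=\sqrt{\lambda/2}$ we have $M\le2s=\psi(s)$, so $\Psi\ge\mathbb EM(z,s)\gtrsim\lambda$.

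The function $v\mapsto\Delta_v(z)$ is convex, even, and nonnegative. Hence $M(z,s)\le\sum_i\Delta_{\sqrt d\,s\mathbf e_i}(z)$. Moving each second difference onto the Gaussian density gives $\mathbb EM(z,s)\lesssim s^2$. Take $s=\lambda^{1/3}$. ∎

## III. Perspective 1: What Every Policy Must Pay

We first prove that low regret requires information. We then bound regret in regions where information is expensive. A general action set also has regions where information is cheap, because distant actions are nearly tied there. The last step uses the unit sphere to show that there are always enough regions of the first kind.

### A. Regret and Information

**Lemma 3.** There is a constant $c_0\in(0,1/2]$ with the following property. Let $u$ be a unit vector, $\varepsilon^{1/3}\le y\le1$, $m=\lfloor c_0y^2/\varepsilon\rfloor$, and $t>m$. Let $\chi$ vanish outside a ball $U\subseteq B(0,500)$ and satisfy $0\le\chi(z)\le\Delta_{yu}(z+yu)$. Define
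$$
\mathcal I_t=\Big\{\max_{t-m\le\tau\le t}\|z_\tau-z_t\|\le y,\quad\sum_{\tau=t-m}^{t-1}\langle a_\tau,u\rangle^2>y^{-2}\Big\}.
$$
Then every policy satisfies
$$
\mathbb E\chi(z_t)\le2\,\mathbb E[\chi(z_t)\mathbf 1_{\mathcal I_t}]+C\,\mathbb E\big[r_t\mathbf 1\{\operatorname{dist}(z_t,U)\le2y\}\big].\tag{4}
$$

*Proof.* Condition on the seed, so that actions are functions of past rewards. For $\tau\le t$, put $\theta_\tau=2yu(\tau-t+m)_+/m$. Shift each $z_\tau$ by $\theta_\tau$ and leave the rewards unchanged. This multiplies the joint density of $(z_1,\dots,z_t,X_1,\dots,X_{t-1})$ by
$$\mathcal L=\exp(G_1-V_1/2+G_2-V_2/2).$$
Here, with $\zeta_\tau=\theta_{\tau+1}-\Gamma\theta_\tau$ and sums over $t-m\le\tau<t$,
$$
\begin{aligned}
G_1&=-\sum\zeta_\tau^\top Q^{-1}\xi_\tau,& V_1&=\sum\zeta_\tau^\top Q^{-1}\zeta_\tau,\\
G_2&=\sigma^{-2}\sum\langle a_\tau,\theta_\tau\rangle\eta_\tau,& V_2&=\sigma^{-2}\sum\langle a_\tau,\theta_\tau\rangle^2 .
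\end{aligned}
$$
Since $\|\zeta_\tau\|\lesssim y/m$, we have $V_1\lesssim1$. Given any value of $z_t$ in $U$, each of the following events has probability at most $1/6$.

- The path leaves $B(z_t,y)$ during $[t-m,t]$. This follows from Lemma 1(a) for small $c_0$.
- $G_1<-C_1$, for a large constant $C_1$. Indeed, $\operatorname{Cov}(z_t,G_1)=-\theta_t$. So $G_1$ is conditionally Gaussian with bounded mean and variance at most $V_1$.
- $G_2<-C_1$ and $V_2\le4L^2$. Indeed, $\exp(-G_2-V_2/2)$ has mean one given the whole state path, and Markov's inequality applies.

Outside these events and $\mathcal I_t$, we have $V_2\le4L^2$ and therefore $\mathcal L\ge c$. Hence
$$\mathbb E[\chi(z_t)\mathbf 1\{\mathcal L\ge c\}]\ge\tfrac12\mathbb E\chi(z_t)-\mathbb E[\chi(z_t)\mathbf 1_{\mathcal I_t}].$$
By (3), the left side is at most
$$\mathbb E[\mathbf 1_U(z_t)r_t]+c^{-1}\mathbb E[\mathbf 1_U(z_t)\,g_{z_t+2yu}(a_t)\,\mathcal L].$$
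By a change of variables, the last expectation equals $\mathbb E[\mathbf 1_U(z_t-2yu)r_t]$. ∎

Fix $K=100$ and $H=2K+5$. Let $\|p\|\le5$, $\varepsilon^{3/10}\le\rho\le2$, and $0<w\le2$. Call $p$ a *$(\rho,w)$-test point* if there are actions $a,a'$ with $w\le\|a-a'\|\le4w$ such that
$$
g_x(a)+g_x(a')\le K\rho w\qquad\text{for }x\in B(p,\rho),\tag{5}
$$
$$
\|e-a\|^2\lesssim w^2+g_x(e)\qquad\text{for }x\in B(p,H\rho),\ e\in\mathcal A.\tag{6}
$$
The constant in (6) is the absolute constant supplied by Lemma 5. Condition (5) says that two actions compete near $p$. Condition (6) says that a more informative action must have a larger gap. Define
$$
\kappa(\rho,w)=\min\{w\rho^2,\ \lambda,\ \lambda^{4/5}w^{3/5}\}.
$$

**Lemma 4.** If $p$ is a $(\rho,w)$-test point, every policy satisfies
$$\sum_{t=1}^n\mathbb E\big[r_t\mathbf 1\{z_t\in B(p,H\rho)\}\big]\gtrsim n\rho^{d-1}\kappa(\rho,w).$$

*Proof.* Write $\tilde r_t=r_t\mathbf 1\{z_t\in B(p,H\rho)\}$. We apply Lemma 3 with
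$$u=\frac{a-a'}{\|a-a'\|},\qquad y=c_1\min\{\rho,(\lambda/w)^{1/2},(\lambda^2/w)^{1/5}\},$$
$U=B(p,(2K+3)\rho)$, and $\chi(z)=\mathbf 1_U(z)\Delta_{yu}(z+yu)$. Here $c_1$ is a small constant.

Lemma 2(c) gives $\mathbb E\chi(z_t)\gtrsim wy^2\rho^{d-1}$. By (6), all actions that are optimal in $B(p,H\rho)$ are within $Cw$ of $a$. Hence $\chi\lesssim wy$.

The actions are unit vectors, so $\langle a,u\rangle=\|a-a'\|/2$. On $\mathcal I_t\cap\{z_t\in U\}$, condition (6) then gives
$$1<y^2\sum_{\tau=t-m}^{t-1}\langle a_\tau,u\rangle^2\le Cy^2mw^2+Cy^2\sum_{\tau=t-m}^{t-1}\tilde r_\tau .$$
The first term on the right is at most $Cc_1^4\le1/2$. Therefore
$$\chi(z_t)\mathbf 1_{\mathcal I_t}\lesssim wy^3\sum_{\tau=t-m}^{t-1}\tilde r_\tau.$$
Summing (4) over $m<t\le n$, with $m\le n/2$, yields
$$nwy^2\rho^{d-1}\lesssim(1+wy^3m)\sum_t\mathbb E\tilde r_t .$$
Finally, $wy^3m\le wy^5/\varepsilon\le1$ and $wy^2\asymp\kappa(\rho,w)$. ∎

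### B. Using the Unit Sphere

For unit vectors $e,e'$ and any vectors $x,\bar a$,
$$
\langle e'-e,x+\bar a\rangle=\langle e'-e,x\rangle+\tfrac12\|e-\bar a\|^2-\tfrac12\|e'-\bar a\|^2.\tag{7}
$$
Thus adding an optimal action to the state penalizes distant actions quadratically, while nearby actions keep competing. This turns difficult states into test points.

**Lemma 5.** Let $\varepsilon^{3/10}\le\alpha\le1$ and $w>0$. Let $x_1,\dots,x_N\in B(0,3)$ be more than $4\alpha$ apart. Suppose that for each $i$,
$$\omega(x_i,\alpha)\ge w,\qquad\omega(x,\alpha)\le4w\quad\text{for all }x\in B(x_i,(H+1)\alpha).$$
Put $\rho=\max\{\alpha,w\}$. Then there is a $\rho$-separated family of at least $cN(\alpha/\rho)^{d-1}$ points that are $(\rho,w)$-test points.

*Proof.* The subdifferential $\partial h(x)$ is the convex hull of the actions optimal at $x$. Define
$$T_i=\{x+\bar a:\ x\in B(x_i,\alpha),\ \bar a\in\partial h(x)\}.$$
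We first show that every $p=x+\bar a\in T_i$ is a test point. Let $a,a'$ attain the diameter $\omega(x_i,\alpha)$. Both are within $4w$ of $\bar a$.

We will use a chaining bound. If two points of $B(x_i,(H+1)\alpha)$ are within $2j\alpha$ for an integer $j\ge1$, then their optimal actions differ by at most $4jw$. To see this, cut the segment between them into $j$ pieces, each inside a ball of radius $\alpha$.

*Condition (5).* Write $p'\in B(p,\rho)$ as $x'+\bar a+v$, with $\|x'-x\|\le\alpha$ and $\|v\|\le w$. The action $a$ is optimal at some $x_a$ within $3\alpha$ of $x'$. If $e'$ is optimal at $x'$, then
$$g_{x'}(a)\le\langle e'-a,x'-x_a\rangle\le24\alpha w.$$
By (7), every action $e$ satisfies
$$\langle e-a,p'\rangle\le24\alpha w+8w^2-\tfrac12\|e-\bar a\|^2+w(\|e-\bar a\|+4w)\le37\rho w.$$
The same holds for $a'$, which proves (5).

*Condition (6).* Write $p'\in B(p,H\rho)$ as $x'+\bar a+v$, with $\|x'-x\|\le H\alpha$ and $\|v\|\le Hw$. Let $e'$ be optimal at $x'$, so that $\|e'-\bar a\|\le4Hw$. By (7),
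$$g_{p'}(e)\ge\langle e'-e,p'\rangle\ge\tfrac12\|e-\bar a\|^2-8H^2w^2-Hw(\|e-\bar a\|+4Hw).$$
This gives $\|e-\bar a\|^2\lesssim w^2+g_{p'}(e)$, and (6) follows.

*Counting.* Monotonicity of $\partial h$ gives
$$\|(x+\bar a)-(x'+\bar a')\|^2\ge\|x-x'\|^2+\|\bar a-\bar a'\|^2$$
for $\bar a\in\partial h(x)$ and $\bar a'\in\partial h(x')$. So each $T_i$ has diameter at least $w$, and different $T_i$ are more than $2\alpha$ apart.

Each $T_i$ is connected, being the image of a ball under an upper semicontinuous map with nonempty compact convex values. Its $\alpha$-neighborhood therefore has volume at least $c\alpha^{d-1}\rho$, as one sees by slicing perpendicular to a diameter. These neighborhoods are disjoint.

Take a maximal $\rho$-separated subset of $\bigcup_iT_i$. The balls of radius $2\rho$ around its points cover all the neighborhoods. Comparing volumes gives the count. ∎

**Theorem 2.** For $\sqrt\lambda/3\le s\le1$ and $w\ge\varepsilon$,
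$$
R_n^*/n\gtrsim\ell^{-d-3}\,\frac{\mathbb P(M(z,s)\ge sw)}{s}\,\kappa(s,w).\tag{8}
$$
Consequently, $R_n^*/n\gtrsim\ell^{-d-3}\lambda$ and $R_n^*/n\gtrsim\ell^{-d-4}\Psi$.

*Proof.* Let $q$ be the probability in (8). By Lemma 2(b), there is an $8s$-separated family of at least $cq/s^d$ points $x\in B(0,1)$ with $\omega(x,s)\ge w$. Put $\alpha=s/(2(H+1)\ell)$.

Fix one such $x$. Join two states whose optimal actions attain $\omega(x,s)$, and cut the segment into at most $2s/\alpha$ pieces of length at most $2\alpha$. The midpoint of one piece satisfies $\omega(\cdot,\alpha)\ge w\alpha/(2s)$.

Start at that midpoint. Whenever a point within $(H+1)\alpha$ has more than twice the current value of $\omega(\cdot,\alpha)$, move to it. Since $\omega\le2$ and $w\ge\varepsilon$, there are at most $2\ell$ moves. The final point is therefore within $2s$ of $x$.

The final points lie in $B(0,3)$ and are at least $4s$ apart. At least $N\gtrsim q/(\ell s^d)$ of them have $\omega(\cdot,\alpha)$ in a common range $[w',2w')$, with $w'\gtrsim w/\ell$. They satisfy the hypotheses of Lemma 5 with $w'$.

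The balls $B(p,H\rho)$ around the resulting test points have bounded overlap. Lemma 4 now gives
$$R_n^*/n\gtrsim N\alpha^{d-1}\kappa(\alpha,w')\gtrsim\frac{q}{\ell s^d}\Big(\frac s\ell\Big)^{d-1}\ell^{-3}\kappa(s,w),$$
which is (8).

For $s=1$ and $w=\operatorname{diam}\mathcal A/2$, formula (2) gives $q\gtrsim1$, and $\kappa\asymp\lambda$. This proves the first consequence.

For $w=\psi(s)/s$, we have $\kappa(s,w)=s\psi(s)$, because $\psi(s)\le\lambda/s$ and $\psi(s)\le\lambda^2/s^4$. Thus $R_n^*/n\gtrsim\ell^{-d-3}\psi(s)p_\psi(s)$ for all $s\in\mathcal S$. Lemma 2(d) completes the proof. ∎

In geometric terms, a boundary between two actions at distance $w$ costs $\min\{\lambda,\lambda^{4/5}w^{3/5}\}$ per unit area, unless it is cheaper to ignore their difference.

## IV. Perspective 2: What Comparing and Probing Achieve

An action is *plausible* if the Kalman filter cannot certify that another action is better. The plausible set is
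$$
\mathcal A_t^\beta=\{a\in\mathcal A:\ \langle e-a,\hat z_t\rangle\le\beta\|e-a\|_{P_t}\ \text{ for all }e\in\mathcal A\}.\tag{9}
$$
It is compact and contains the greedy action. Algorithm 1 plays the two plausible actions whose difference is most uncertain. It also probes with the basis of Assumption 1, at a frequency proportional to that uncertainty.

---

**Algorithm 1: Compare-and-Probe**

**Input:** the system, $\mathcal A$, $b_1,\dots,b_d$, and $\beta$ from Lemma 1. Set $J=0$.

Repeat the following *stage* until the horizon. Let $t$ denote the first round of the stage.

1. `Action Selection:` Choose $a,a'\in\mathcal A_t^\beta$ maximizing $\|a-a'\|_{P_t}$. Set $W_t=\beta\|a-a'\|_{P_t}$.
2. `Comparison:` Play $a$ in round $t$ and $a'$ in round $t+1$.
3. `Probing:` Add $W_t$ to $J$. While $J\ge1$, play $b_1,\dots,b_d$ (one *probe*) and subtract $1$ from $J$.

`Update:` Run the Kalman filter after every reward.

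---

For $k$ actions, Step 1 takes $O(k^2d^2)$ operations. We call the method without Step 3 *Compare-only*.

Call a stage *$s$-wide* if $W_t>0$ and $s\|a-a'\|\le5W_t$. The next lemma holds on every sample path.

**Lemma 6.** Let $s\in\mathcal S$ and $m=\lfloor c_2s^2/(\ell^2\varepsilon)\rfloor$, with $c_2$ small. Consider the $s$-wide stages that start in any given window of $m$ rounds. The sum of their values $W_t$ is at most $C\ell^3m\phi(s)$ for Compare-only, and at most $C\ell^3m\psi(s)$ for Compare-and-Probe.

*Proof.* Note that $m\asymp s^2/(\ell^2\varepsilon)$, $m\varepsilon\le1$, and $W_t\lesssim\beta$.

*The effect of comparisons.* This part applies to both methods. Suppose that $q\ge1$ of the stages have $W_t\in(D,2D]$. Let $t_j$ be their starting rounds and $v_j$ their action differences. Then $\|v_j\|\le\nu:=10D/s$. Put
$$x_j=v_j/\nu,\qquad\Lambda_i=\varepsilon I+\sum_{j<i}x_jx_j^\top,\qquad\theta_i=\|x_i\|_{\Lambda_i^{-1}}.$$
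The determinant identity gives
$$\sum_{i\le q}\log(1+\theta_i^2)=\log\frac{\det\Lambda_{q+1}}{\det\Lambda_1}\le3d\ell.$$
If $q\ge3d\ell$, some $i$ therefore has $\theta_i^2\le6d\ell/q$. For this $i$, write
$$x_i=\sum_{j<i}\gamma_jx_j+x_0,\qquad\gamma_j=x_j^\top\Lambda_i^{-1}x_i,\qquad x_0=\varepsilon\Lambda_i^{-1}x_i.$$
Then $\|\gamma\|^2+\|x_0\|^2/\varepsilon=\theta_i^2$. In particular, $\|\gamma\|_1\lesssim\sqrt\ell$ and $\|x_0\|\lesssim\sqrt\varepsilon$.

Estimate $\langle v_i,z_{t_i}\rangle$ by $\sum_{j<i}\gamma_j(X_{t_j}-X_{t_j+1})$. The error is
$$\nu\langle x_0,z_{t_i}\rangle+\sum_{j<i}\gamma_j\Big[\langle v_j,z_{t_i}-z_{t_j}\rangle+\langle a_{t_j+1},z_{t_j+1}-z_{t_j}\rangle-\eta_{t_j}+\eta_{t_j+1}\Big].$$
By (F) and Lemma 1(a),
$$\frac D\beta\le\|v_i\|_{P_{t_i}}\lesssim\nu\sqrt\varepsilon+\nu\sqrt{\ell m\varepsilon}+\theta_i\sqrt{q\varepsilon}+\theta_i\lesssim D\sqrt{c_2/\ell}+\theta_i .$$
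For small $c_2$, the first term is absorbed by the left side. Hence $q\lesssim\ell^2/D^2$. This also holds when $q<3d\ell$, since $D\lesssim\beta$.

These stages thus contribute at most $C\ell^2/D$. Sum over $D=2^j\ell/\sqrt m$ for $j\ge0$, and add the stages with $W_t\le\ell/\sqrt m$. The total is at most $C\ell\sqrt m\lesssim\ell^2m\lambda/s$.

*The effect of probes.* Let $t$ start the last $s$-wide stage in the window, and let $v$ be its action difference. Let $q$ now count the probes between the first stage start in the window and $t$. Since $J\in[0,1)$ at every stage start, the sum to be bounded is at most $q+1+W_t$.

By Assumption 1, $v=\sum_i\gamma_ib_i$ with $\|\gamma\|\le\sqrt L\|v\|$. If $q\ge1$, average the $q$ probe rewards of each $b_i$. Fact (F) gives
$$\frac{s\|v\|}{5\beta}\le\|v\|_{P_t}\lesssim\|v\|\big(q^{-1/2}+\sqrt{m\varepsilon}\big).$$
The last term is again absorbed, so $q\lesssim\ell/s^2$. The sum is therefore at most $C\ell/s^2\lesssim\ell^3m\lambda^2/s^4$. Compare-and-Probe satisfies both bounds. ∎

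**Theorem 3.** Compare-and-Probe has regret $R_n\lesssim\ell^5n\Psi$. Compare-only has regret $R_n\lesssim\ell^5n\Phi$.

*Proof.* Let $(f,F)$ be $(\psi,\Psi)$ or $(\phi,\Phi)$, according to the method.

Suppose a stage starts at a good round $t$. Every optimal action then lies in $\mathcal A_t^\beta$. So (9) gives
$$g_{z_t}(a)\le2W_t,\qquad g_{z_t}(a')\le2W_t.\tag{10}$$
In particular, $r_{t+1}\le2W_t+2\|z_{t+1}-z_t\|$.

There are at most $d\sum W_t$ probing rounds, and each good one costs at most $2\beta$. Since $r_t\le2\|z_t\|$, failures of goodness cost $O(n\varepsilon^2)$ in expectation by Cauchy–Schwarz. They add at most $Cn\beta\varepsilon^4$ to $\mathbb E\sum W_t$. Therefore
$$R_n\lesssim n\lambda+\beta\,\mathbb E\sum_{\text{good stage starts}}W_t.\tag{11}$$

Fix $s\in\mathcal S$ and consider the good stage starts with $s_f(z_t)=s$, where $s_f$ is defined in the proof of Lemma 2(d). At each of them, either $W_t\le M(z_t,s)<f(s)$, or $W_t>M(z_t,s)$. In the second case, (2) and (10) give
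$$s\|a-a'\|\le M(z_t,s)+4W_t\le5W_t,$$
so the stage is $s$-wide.

Cover the horizon by windows of the length $m$ in Lemma 6, with each round in at most two windows. Call a window *active* if it contains one of the stage starts under consideration. Each active window contributes at most $C\ell^3mf(s)$.

If $s=1$, the total is at most $C\ell^3n\lambda$. Suppose $s<1$. Every round $\tau$ of an active window has $\|z_\tau-z_t\|\le\beta\sqrt{m\varepsilon}\le s$. Lemma 2(a) then gives
$$M(z_\tau,6s)\ge M(z_t,2s)\ge f(2s)\ge f(6s).$$
So the expected total length of the active windows is at most $2np_f(6s)$. Since $f(s)\le6^4f(6s)$, Lemma 2(d) bounds their expected contribution by $C\ell^3nF$.

Sum over the $O(\ell)$ scales, substitute in (11), and use $\lambda\lesssim F$. ∎

Theorems 2 and 3 together prove Theorem 1. The scale $s$ appears only in the analysis, so the method does not need to know which precision or which source of information is best.

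## V. Discussion on Optimism and Information-Directed Exploration

Call a policy *optimistic* if, for some width $\beta'\le\varepsilon^{-1/12}$, it always plays $a_t\in\mathcal A_t^{\beta'}\cup\mathcal A_{t-1}^{\beta'}$, where $\mathcal A_0^{\beta'}=\emptyset$. Let $R_n^{\mathrm o}$ be the infimum of regret over these policies.

Compare-only is optimistic. So is any method that maximizes $\langle a,\hat z_t\rangle+u_t(a)$ with $u_t$ being $\beta'$-Lipschitz in $\|\cdot\|_{P_t}$. This includes KODE, with $u_t=0$, and Kalman-UCB, with $u_t(a)=\beta'\|a\|_{P_t}$. It also includes IDEA, whose bonus is
$$u_t(a)=\frac{\|\Gamma P_ta\|}{\sqrt{a^\top P_ta+\sigma^2}}.$$
Indeed, $x\mapsto x/\sqrt{\|x\|^2+\sigma^2}$ is $1/\sigma$-Lipschitz, and $\|\Gamma P_t^{1/2}\|\lesssim1$.

**Theorem 4.** Under Assumptions 1 and 2, the following statements hold.

(a) Every action set satisfies $R_n^{\mathrm o}\lesssim\ell^{d+9}\varepsilon^{-1/11}R_n^*$.

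(b) If $d\ge3$ and $L\ge2$, then for each $\varepsilon$ there is a set of $O(\varepsilon^{-1/11})$ actions, satisfying Assumption 1, for which
$$R_n^*\lesssim\ell^6n\varepsilon^{1/2},\qquad R_n^{\mathrm o}\gtrsim n\varepsilon^{1/2-1/11}.$$

*Proof.* (a) By Theorem 3 and Lemma 2(d),
$$R_n^{\mathrm o}/n\lesssim\ell^5\lambda+\ell^6\max_{s\in\mathcal S}\phi(s)p_\phi(s).$$
If $s\ge\lambda^{2/11}$, then $\phi(s)\le\lambda^{-2/11}\lambda$, and we use $\lambda\lesssim\ell^{d+3}R_n^*/n$.

If $s<\lambda^{2/11}$, apply (8) with $w=\lambda/s^2$. Here $\kappa(s,w)=\min\{\lambda,\lambda^{7/5}s^{-6/5}\}\ge\lambda^{13/11}$.

In both cases, $\phi(s)p_\phi(s)\lesssim\ell^{d+3}\lambda^{-2/11}R_n^*/n$.

(b) Put $N=\lceil\lambda^{-2/11}\rceil$ and $\nu=\lambda^{5/11}$. Let $\mathcal A$ consist of $\mathbf e_1$, $\mathbf e_2$, and the small polygon
$$\tilde a_j=\nu\cos(2\pi j/N)\,\mathbf e_1+\nu\sin(2\pi j/N)\,\mathbf e_2+\sqrt{1-\nu^2}\,\mathbf e_3,\qquad1\le j\le N.$$
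Assumption 1 holds with the basis $\mathbf e_1,\mathbf e_2,\tilde a_1$. Write $x_\perp=(x_1,x_2)$. The best polygon action at $x$ is the one nearest in angle to $x_\perp$.

*The optimal regret.* Fix $s\in\mathcal S$. We bound $\psi(s)$ times the volume of $\{x\in B(0,1):M(x,s)\ge\psi(s)\}$.

The regions where $\mathbf e_1$ and $\mathbf e_2$ are optimal are two convex cones. Points within $s$ of their boundaries have volume $O(s)$ and contribute $O(\lambda)$.

At any other point with $M(x,s)>0$, only polygon actions are optimal on $B(x,s)$. Such points are within $s$ of one of $N$ hyperplanes, so they have volume $O(Ns)$. They also satisfy
$$M(x,s)\le Cs\nu/N+Cs^2\nu/\|x_\perp\|.$$
If $s\ge c\lambda^{3/11}$, they contribute at most $C\lambda^2N/s^3\lesssim\lambda$.

If $s<c\lambda^{3/11}$ with $c$ small, then $Cs\nu/N\le\psi(s)/2$. So $M(x,s)\ge\psi(s)$ forces $\|x_\perp\|\lesssim\nu s^2/\psi(s)\lesssim Ns$. The volume is then at most $CN\nu s^3/\psi(s)$, and the contribution is at most $CN\nu s^3\lesssim\lambda$.

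Lemma 2(b),(d) gives $\Psi\lesssim\ell\lambda$. Theorem 3 then gives the bound on $R_n^*$.

*The regret of an optimistic policy.* Let $p_0=\mathbf e_3-\mathbf e_1$. On $B(p_0,1/4)$ we have $\|x_\perp\|\in[3/4,5/4]$, and every polygon action beats both $\mathbf e_1$ and $\mathbf e_2$ by at least $1/2$.

Put $\rho=1/N$ and $w=\|\tilde a_1-\tilde a_2\|\asymp\lambda^{7/11}$. Choose at least $c\rho^{-d}$ points $p\in B(p_0,1/8)$ whose balls $B(p,H\rho)$ are disjoint. For each $p$, let $a$ be optimal at $p$, let $a'$ be a neighboring vertex, and put $u=(a-a')/w$.

A polygon action at angle $\theta$ from $x_\perp$ has gap between $\nu\|x_\perp\|(\cos(\pi/N)-\cos\theta)$ and $\nu\|x_\perp\|\theta^2/2$. The upper bound gives (5). The lower bound gives
$$\langle e,u\rangle^2\lesssim w^2+\|e-a\|^2\lesssim w^2+\nu g_x(e)\tag{12}$$
for all polygon actions $e$ and all $x\in B(p,H\rho)$.

Take $y=c_3\rho$ with $c_3$ small, so that $m\asymp\lambda^{-18/11}$ in Lemma 3. Define $\chi_p$ as in the proof of Lemma 4. Lemma 2(c), inequality (12), and disjointness give
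$$\sum_p\mathbb E\chi_p(z_t)\gtrsim\lambda^{9/11},\qquad\sum_p\chi_p\lesssim\lambda^{9/11}.\tag{13}$$

Let $t>2m$. Suppose that $\chi_p(z_t)>0$, that the corresponding event $\mathcal I_t$ occurs, and that all rounds in $[t-2m,t]$ are good. The states in these rounds then lie in $B(p_0,1/4)$. We claim that
$$\sum_{\tau=t-2m}^{t-1}r_\tau\gtrsim m\lambda^{9/11}.\tag{14}$$

For small $c_3$, the terms $w^2$ in (12) contribute at most $y^{-2}/3$ to the sum defining $\mathcal I_t$. Two cases remain.

In the first case, $\nu\sum_\tau r_\tau\gtrsim y^{-2}$. This is (14), because $1/(\nu y^2)\asymp m\lambda^{9/11}$.

In the second case, some $\mathbf e_i$ is played at least $y^{-2}/6$ times in $[t-m,t)$. It is plausible in a round $\tau$ that is either the round of its last play there or the round before. Averaging its earlier rewards gives $\|\mathbf e_i\|_{P_\tau}\lesssim y$ by (F).

Suppose that at least half of the rounds in $[t-2m,t-m)$ used polygon actions. Averaging those rewards would give
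$$\|\tilde a_1\|_{P_\tau}\lesssim m^{-1/2}+\sqrt{m\varepsilon}+\nu\lesssim y.$$
Plausibility and goodness would then imply
$$\tfrac12\le\langle\tilde a_1-\mathbf e_i,z_\tau\rangle\le(\beta+\beta')\|\tilde a_1-\mathbf e_i\|_{P_\tau}\lesssim\varepsilon^{1/11-1/12},$$
which is false for small $\varepsilon$. So at least $m/2$ of those rounds have regret at least $1/2$, and (14) holds again.

Now sum (4) over $p$ and use (13) and (14). This gives
$$\lambda^{9/11}\lesssim\frac1m\sum_{\tau=t-2m}^{t-1}\mathbb Er_\tau+\mathbb Er_t+m\varepsilon^4.$$
The last term is negligible. Summing over $2m<t\le n$ yields $R_n\gtrsim n\lambda^{9/11}$. ∎

Theorem 4 confirms the idea behind IDEA: in a large action set, playing for information can beat optimism by a power of $\varepsilon$. It also shows that IDEA's own bonus is too small to collect this gain. The useful actions must be played long after the filter has ruled them out.

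## VI. Evaluating the Metric

**Theorem 5.** Under Assumptions 1 and 2, the following statements hold. In each case, Compare-only attains the upper bound.

(a) If $|\mathcal A|=k$, then $\ell^{-d-3}\varepsilon^{1/2}\lesssim R_n^*/n\lesssim\ell^6k\varepsilon^{1/2}$.

(b) If $\mathcal A$ is a maximal $\delta$-separated subset of $\mathbb S^{d-1}$, with $\delta\le1$ and $k$ elements, then
$$R_n^*/n\approx\min\{k^{1/(d-1)}\varepsilon^{1/2},\ \varepsilon^{1/3}\}.$$
For the whole sphere, $R_n^*/n\approx\varepsilon^{1/3}$.

(c) If $d=2$, and $N$ is the least number of closed arcs of length $\varepsilon^{1/6}$ that cover $\mathcal A$, then $R_n^*/n\approx N\varepsilon^{1/2}$.

*Proof.* Each upper bound follows from a volume estimate, Lemma 2(b),(d), and Theorem 3.

(a) The states in $B(0,1)$ where a given action is optimal form a convex cell. If $M(x,s)>0$, then $x$ is within $s$ of the boundary of its cell. In each cell, such points have volume at most $s$ times the cell's surface area. Hence $p_\phi(s)\lesssim ks$ and $\Phi\lesssim\ell k\lambda$. The lower bound is in Theorem 2.

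(b) Here $k\asymp\delta^{1-d}$. Each cell lies in a cylinder of radius $O(\delta)$ and bounded length, so it has surface area $O(\delta^{d-2})$. Thus $\Phi\lesssim\ell\lambda/\delta$. Lemma 2(e) also gives $\Phi\lesssim\lambda^{2/3}$.

For the lower bound, put $\alpha=\max\{\delta,\lambda^{1/3}\}$, with $\delta=0$ for the whole sphere. If $\alpha>1/10$, the bound $R_n^*/n\gtrsim\ell^{-d-3}\lambda$ suffices.

Otherwise, each $x\in B(0,1)$ has two actions that are at least $\alpha$ apart and lie within $\alpha$ and $4\alpha$ of its direction. Their gaps sum to at most $9\alpha^2$. By (2), $M(x,10\alpha)\ge\alpha^2$. Inequality (8), with $s=10\alpha$ and $w=\alpha/10$, gives $R_n^*/n\gtrsim\ell^{-d-3}\lambda/\alpha$.

(c) Put $\delta=\lambda^{1/3}=\varepsilon^{1/6}$. Let $\mathcal A'$ contain the first and last action in each covering arc. Let $h'$ and $M'$ be its support function and modulus. Then $0\le h(x)-h'(x)\lesssim\delta^2\|x\|$, and $h=h'$ outside the sectors spanned by the arcs.

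Let $x\in B(0,1)$ satisfy $M(x,s)\ge\lambda/s$. If $s<c\delta$, this forces $M'(x,s)>0$. If $s\ge c\delta$, then either $M'(x,s)>0$ or $x$ is within $s$ of a sector. In both cases, such points have area $O(Ns)$, as in (a). Hence $\Phi\lesssim\ell N\lambda$.

For the lower bound, take a maximal subset of $\mathcal A$ that is $\delta$-separated in angle. It has at least $cN$ points. At least $cN/\ell$ of its consecutive angular gaps lie in one range $[\alpha,2\alpha)$ with $\alpha\ge\delta$. If $\alpha>1/10$, then $N\lesssim\ell$ and Theorem 2 suffices.

Otherwise, the endpoints of these gaps give $M(x,10\alpha)\ge\alpha^2$ on the corresponding sectors of the unit disc. These sectors have probability at least $cN\alpha/\ell$. Inequality (8) gives $R_n^*/n\gtrsim\ell^{-6}N\lambda$. ∎

By (c), a closed subset of the circle with box dimension $\theta\in[0,1]$ has optimal regret $\varepsilon^{1/2-\theta/6+o(1)}$ per round. So every exponent allowed by Lemma 2(e) occurs. Part (c) also shows that optimism costs only logarithmic factors in the plane. The condition $d\ge3$ in Theorem 4(b) is therefore necessary.

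## VII. Conclusion

For a slow LGDS of fixed dimension with nondegenerate noise, the metric $\Psi$ determines the optimal regret of every set of unit actions up to logarithms. Two kinds of exploration suffice: comparing plausible actions and probing a fixed basis. In dimension at least three, giving up the second costs a factor $\varepsilon^{-1/11}$ in the worst case, up to logarithms.

The constants and logarithmic powers have not been optimized, and the results do not give the sharp dependence on dimension. Fast dynamics and singular process noise are outside Assumption 2. In those systems the dynamics can supply information, and we do not claim that the same metric applies.
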